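\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\SC}{\mathsf{SC}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\rank}{\mathsf{rank}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\head}[1]{\vspace{.1in}\noindent\textbf{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\title{Effective Resistances under Vertex Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The effective resistance $R_G(s,t)$ in a weighted undirected graph $G$ is the voltage needed to send one unit of current from $s$ to $t$. Cai, Chen and Peng showed that, without expansion, it cannot be estimated accurately by probing a small part of the graph.

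We show that it can be estimated from a short label at each vertex, even after a few vertices of arbitrarily large degree are deleted. For every graph on $n$ vertices and up to $f$ deletions, we prove the following.
\begin{enumerate}
\item If the weights are polynomially bounded integers, there are labels of $(f\log n/\epsilon)^{O(f)}$ bits such that the labels of $s$, $t$ and the deleted vertices always determine the new $s$-$t$ resistance within $1\pm\epsilon$. The length is exponential in $f$, and polylogarithmic for fixed $f$ and $\epsilon$.
\item Vertex failures reduce to edge failures. There is a random family of $(f\log n/\epsilon)^{O(f)}$ graphs from which the deleted vertices select one. For each fixed query, with probability $0.9$, only $O(f^3\log^2 n)$ of its edges touch these vertices, and removing those edges reproduces the resistance within $e^{\pm\epsilon}$.
\end{enumerate}
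To our knowledge, no labels of sublinear length were known even for one vertex failure. One tool in the proof is a perturbation bound that remains useful when the removed edges have total leverage score greater than one.
\end{abstract}

\section{Introduction}

Let $G$ be a weighted undirected graph with Laplacian $L_G$. The effective resistance between $s$ and $t$ is $R_G(s,t)=(\one_s-\one_t)^\top L_G^\dagger(\one_s-\one_t)$ when they are connected, and $\infty$ otherwise. It governs commute times, random spanning trees and spectral sparsification, so one would like to estimate it without reading the graph.

On expanders this is possible with few adjacency list queries \cite{AKP,PLYG,CWY}. On general graphs it is not. Cai, Chen and Peng \cite{CCP} proved that a $1.01$-approximation takes $\Omega(n)$ queries, even for an adjacent pair in a graph of bounded degree. Some preprocessing is therefore necessary. For a graph that never changes, the sketch of Spielman and Srivastava \cite{SS} suffices. It stores $O(\epsilon^{-2}\log n)$ numbers at each vertex and recovers $R_G(s,t)$ from the numbers at $s$ and $t$.

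This sketch is fragile, as the hard instances of \cite{CCP} illustrate: they differ in only four edges. Cai, Chen and Peng also identify a case in which deletions are harmless. Removing edges whose leverage scores sum to $\Delta<1$ leaves each Laplacian eigenvalue at least $1-\Delta$ times its old value. The deletion of a vertex never falls in this case, because the edges at a non-isolated vertex have total leverage between $1$ and $n-1$. Its effect can be global. Join a new vertex to all vertices of a graph $H$ by very heavy edges. Up to a factor $1\pm\epsilon$, the resistances now do not depend on $H$ at all, yet one deletion brings back every resistance of $H$.

We ask whether resistances can still be read locally after such deletions. Write $G\setminus F$ for $G$ with all edges at the vertices of $F$ removed. A \emph{query} consists of a set $F$ of at most $f$ vertices and two distinct vertices $s,t\notin F$. A \emph{labeling scheme} gives each vertex a string in advance. Its decoder sees only the strings of $F\cup\{s,t\}$ and has no access to the graph.

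\head{Labels for vertex failures.} Our main result needs no assumption on expansion or degrees.

\begin{theorem}\label{thm:labels}
Let $G$ have $n$ vertices and positive integer edge weights at most $\poly(n)$. Let $f\ge1$ and $0<\epsilon<1/2$. There are labels of $(f\log n/\epsilon)^{O(f)}$ bits from which, for every query, the decoder computes a value in $(1\pm\epsilon)R_{G\setminus F}(s,t)$. In particular, it returns $\infty$ exactly when $F$ separates $s$ from $t$. With random access to the labels, it runs in time $\poly(f,\log n,1/\epsilon)$.

If edges are labeled too, then $F$ may also contain edges. When at most $f_0\ge1$ of the $f$ failures are allowed to be vertices, the label length is $(f\log n/\epsilon)^{O(f_0)}$.
\end{theorem}

A randomized algorithm finds the labels with probability $1-1/n$, using $\poly(n)\cdot(f\log n/\epsilon)^{O(f)}$ arithmetic operations. For fixed $f$ and $\epsilon$, storing all the labels gives a data structure of size $\tilde O(n)$ with polylogarithmic query time. It is correct on all queries at once, so queries may be chosen adaptively. By comparison, storing the sketch of \cite{SS} for every $F$ takes $\tilde O(n^f)$ bits per vertex. We do not know whether the label length can be made polynomial in $f$.

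\head{From vertices to edges.} Deleting a few edges changes the Laplacian by a matrix of low rank, which linear algebra can handle. Deleting one vertex can be a change of rank $n-1$, and sparsification does not help, as a star shows. We prove that a small family of graphs can stand in for $G$ so that every query becomes a change of low rank.

\begin{theorem}\label{thm:reduction}
Let $G$ have $n$ vertices and arbitrary positive edge weights. Let $f\ge1$ and $0<\epsilon<1/2$. There are a random coloring of the vertices with $B=O(f^4\log^3n/\epsilon)$ colors and, for each set $I$ of colors, a random weighted graph $G_I$ on the same vertices, with the following property. Fix a query, and let $I$ be the set of colors of those vertices of $F$ that have more than two neighbors in $G$. With probability at least $0.9$,
\begin{enumerate}
\item only $O(f^3\log^2n)$ edges of $G_I$ have an endpoint in $F$, and
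\item $e^{-\epsilon}R_{G\setminus F}(s,t)\le R_{G_I\setminus F}(s,t)\le e^{\epsilon}R_{G\setminus F}(s,t)$.
\end{enumerate}
\end{theorem}

The idea is to prepare, for every vertex, a replacement of low degree. Some replacements must do great damage: the center of a star has no good one. We show that for any one query, the damage \emph{summed over all $n$ vertices} is only $\poly(f,\log n)$. We can then afford to replace all vertices in a few random color classes. Replacing the vertices of $F$ costs nothing, since they are deleted anyway.

\head{Resistances of perturbed graphs.} The replacements are chosen before $F$ is known, so we must control how a deletion changes the importance of the remaining edges. Write $H'\le H$ if every weight of $H'$ is at most the corresponding weight of $H$. In this case let
\[
\tau_H(H')=\sum_{ab\in E(H')}w_{H'}(a,b)\,R_H(a,b)
\]
be the total leverage of $H'$ in $H$. In the next lemma, $H^+$ is a graph before a deletion, $H^-$ is the graph after it, and $H^0$ is a part that they share.

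\begin{lemma}\label{lem:perturb}
Suppose that $H^0\le H^+$, $H^0\le H^-$ and $L_{H^-}\preceq L_{H^+}$. Put $\Delta=\tau_{H^+}(H^+-H^0)$. Let $H^1$ consist of the edges $ab$ of $H^0$ with $R_{H^-}(a,b)\le4R_{H^+}(a,b)$. Then $\tau_{H^-}(H^--H^1)\le6\Delta$.
\end{lemma}

Once $\Delta\ge1$, individual resistances can grow without bound. The lemma says that the edges on which this happens have total leverage $O(\Delta)$, even when leverage is measured after the deletion.

\subsection{Related Work}

Fault-tolerant labels have been studied mainly for connectivity and distances. For connectivity under edge failures, Dory and Parter \cite{DP} gave polylogarithmic randomized labels, and Long, Pettie and Saranurak \cite{LPS26} gave deterministic labels of $O(\log^2n)$ bits. Vertex failures proved harder. Parter and Petruschka \cite{PP} handled two failures, and Parter, Petruschka and Pettie \cite{PPP} obtained $\poly(f,\log n)$ bits; see also \cite{LPS25,Long}. Theorem~\ref{thm:labels} decides connectivity too, with a worse dependence on $f$. It has no analogue for the total effective resistance studied in \cite{CCP}, because deciding whether the whole surviving graph is connected takes labels of $n^{\Omega(1)}$ bits already for $f=2$ \cite{LPS25}.

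For shortest paths, recent labels of polynomial length give constant-factor approximations under edge failures \cite{HLRS} and vertex failures \cite{Long}. A factor $1\pm\epsilon$ for small $\epsilon$ reveals adjacency, so it takes $\Omega(n)$ bits even without failures.

Dynamic algorithms for effective resistances \cite{DGGP,CGHPS} take polynomial time per edge update, and a vertex deletion is up to $n-1$ updates. Goranci, Kyng, Probst Gutenberg, Zhao and Z\"ocklein \cite{GKPZZ} reached subpolynomial time for insertions only.

Our proof borrows several ideas. Claim~\ref{clm:robust} adapts the terminal-robust sets of \cite{GKPZZ}, including their proof by symmetry and multiplicative weights, to graphs in which most terminals are deleted. Anticipating failures by random vertex subsets follows Dinitz and Krauthgamer \cite{DK}. Our hierarchy of terminals is a spectral counterpart of the low-degree hierarchy of Duan and Pettie \cite{DuP}. The labels for edge failures in Appendix~\ref{app:edges} combine the sketch of \cite{SS}, a real-valued form of cycle space sampling \cite{PT,DP}, and moment identities of the kind known for volume sampling \cite{DW}.

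\head{Organization.} Section~\ref{sec:prelim} collects notation and standard facts, and Section~\ref{sec:perturb} proves Lemma~\ref{lem:perturb}. Section~\ref{sec:one}, the core of the paper, shows how to replace one vertex. Section~\ref{sec:reduction} proves Theorem~\ref{thm:reduction}, and Section~\ref{sec:labels} proves Theorem~\ref{thm:labels}. Appendix~\ref{app:edges} treats edge failures.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Graphs.} All graphs have the vertex set $V$, with $|V|=n\ge3$. A graph on a subset of $V$ is padded with isolated vertices. Until Section~\ref{sec:labels}, parallel edges are merged by adding their weights. We identify a graph with its Laplacian, so $H'\le H$ implies $H'\preceq H$, and $\tau_H(H')=\Tr(H^\dagger H')$. We write $d_H(x)$ for the number of neighbors of $x$, $\partial_xH$ for the subgraph of edges at $x$, and $H[T]$ for the subgraph induced on $T$.

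\head{Resistances and Schur complements.} The resistance $R_H$ and the conductance $C_H=1/R_H$ satisfy
\begin{equation}\label{eq:variational}
R_H(s,t)=\sup_\psi\big\{2(\psi(s)-\psi(t))-\psi^\top H\psi\big\},
\qquad
C_H(s,t)=\min_{\phi(s)=1,\ \phi(t)=0}\phi^\top H\phi .
\end{equation}
Both formulas also hold when $s$ and $t$ are disconnected. The Schur complement $\SC(H,T)$ is the quadratic form $\psi\mapsto\min\{\phi^\top H\phi:\phi|_T=\psi|_T\}$.

\begin{lemma}\label{lem:facts}
The following hold for all graphs.
\begin{enumerate}
\item If $H'\preceq H$, then $R_{H'}\ge R_H$ and $\SC(H',T)\preceq\SC(H,T)$.
\item $\tau_H(H)=\rank(H)$. Hence $\sum_x\tau_H(\partial_xH)\le2|T|$ if $H$ is a graph on $T$.
\item If $H'\le H$, then $H'\preceq\tau_H(H')\cdot H$.
\item $\SC(H,T)$ is a graph on $T$. It satisfies $\SC(H,T)\preceq H$ and has the same resistances within $T$ as $H$. If $J$ is a graph on $T$, then $\SC(H+J,T)=\SC(H,T)+J$.
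\item If $T\subseteq T'$ and $D\subseteq T'\setminus T$, then $\SC(H,T')[T]\le\SC(H\setminus D,T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Properties 1, 2 and 4 are standard. Property 3 bounds the largest eigenvalue of $H^{\dagger/2}H'H^{\dagger/2}$ by its trace; it is the inequality behind the eigenvalue bound of \cite{CCP}.

For Property 5 we use the walk formula (see \cite{DGGP}). The weight of $ab$ in $\SC(H,T')$ is a sum over the walks from $a$ to $b$ whose interior avoids $T'$. Each walk contributes the product of its edge weights, divided by the product of the weighted degrees at its interior steps. For $a,b\in T$, each such walk also appears in the sum for $\SC(H\setminus D,T)$. There it has the same numerator, and its denominator is no larger.
\end{proof}

\noindent\textbf{Concentration.} We use the following case of the matrix Chernoff bound.

\begin{lemma}[{\cite[Theorem 1.1]{Tropp}}]\label{lem:chernoff}
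Let $\Gamma_0\le\Gamma$ be fixed graphs. Obtain $\Gamma'$ from $\Gamma_0$ by adding, independently for each edge $ab$ of $\Gamma$, a Poisson number of copies of $ab$ of a fixed weight at most $\rho/R_\Gamma(a,b)$. If $\E\Gamma'\succeq\frac34\Gamma$, then $\Gamma'\succeq\frac38\Gamma$ except with probability at most $n\exp(-3/(32\rho))$.
\end{lemma}

To match the usual statement, conjugate by $\Gamma^{\dagger/2}$, split $\Gamma_0$ into small deterministic summands, and write each Poisson variable as a limit of binomials.

\section{Resistances of Perturbed Graphs}\label{sec:perturb}

\begin{proof}[Proof of Lemma~\ref{lem:perturb}]
Work on the range of $H^+$, and let $P$ and $P_0$ be the conjugates of $H^-$ and $H^0$ by $(H^+)^{\dagger/2}$. Then
\[
0\preceq P_0\preceq P\preceq I\qquad\text{and}\qquad\Tr(I-P_0)=\Delta .
\]
For an edge $ab$ of $H^-$, put $v=(H^+)^{\dagger/2}(\one_a-\one_b)$. This vector lies in the range of $P$. By \eqref{eq:variational}, $R_{H^+}(a,b)=\|v\|^2$ and $R_{H^-}(a,b)=v^\top P^\dagger v$.

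Since $\Tr(I-P)\le\Delta$, at most $2\Delta$ eigenvalues of $P$ lie in $(0,1/2)$. Let $Y$ agree with $P^\dagger$ on their eigenvectors and vanish on the orthogonal complement. Then
\[
P^\dagger\preceq2I+Y\qquad\text{and}\qquad\Tr(YP)\le2\Delta .
\]
The first inequality gives
\[
\tau_{H^-}(H^--H^0)=\Tr\big(P^\dagger(P-P_0)\big)\le2\Delta+\Tr\big(Y(P-P_0)\big).
\]
For an edge $ab$ of $H^0-H^1$ it gives
\[
R_{H^-}(a,b)\le2R_{H^+}(a,b)+v^\top Yv\le\tfrac12R_{H^-}(a,b)+v^\top Yv ,
\]
so $R_{H^-}(a,b)\le2v^\top Yv$. Summing over these edges, $\tau_{H^-}(H^0-H^1)\le2\Tr(YP_0)$. The two bounds add up to at most $2\Delta+2\Tr(YP)\le6\Delta$.
\end{proof}

\section{Replacing One Vertex}\label{sec:one}

For a fixed query, we measure the difference between two graphs by
\[
\err(G,G')=\min\left\{1,\ \left|\ln\frac{C_{G'\setminus F}(s,t)}{C_{G\setminus F}(s,t)}\right|\right\}.
\]
This is $0$ if both conductances vanish, and $1$ if exactly one does. It satisfies the triangle inequality.

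\begin{lemma}\label{lem:one}
There is a number $K=O(f^3\log^3n)$, depending only on $f$ and $n$, for which the following holds. Given a graph $G$ and a vertex $x$, one can sample with $\poly(n,f)$ arithmetic operations a graph $G^x$ that differs from $G$ only in the edges at $x$, such that
\begin{enumerate}
\item $\E\,d_{G^x}(x)=O(f^2\log^2n)$ for every $x$;
\item $\sum_{x\ne y}\E\max\{0,\ d_{G^x}(y)-d_G(y)\}\le K\,d_G(y)$ for every $y$;
\item $\sum_{x\in V}\E\,\err(G,G^x)\le K$ for every query.
\end{enumerate}
\end{lemma}

We first describe the plan. We find a set of terminals among which $x$ has small leverage, and sample the new edges of $x$ from Schur complements onto those terminals. Failures of terminals are anticipated by deleting most terminals at random. Failures of other vertices have small leverage, so by Lemma~\ref{lem:perturb} they spoil the sample for few vertices $x$.

\begin{proof}[Proof of Lemma~\ref{lem:one}]
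Set
\[
q=\frac1{2f},\qquad M=\lceil24f^2\ln n\rceil,\qquad k=\lceil100\ln n\rceil,\qquad h=\lfloor\log_2n\rfloor+1 .
\]
A \emph{$q$-set} contains each vertex independently with probability $q$. For $X,S\subseteq V$ and $y\notin X$, define
\[
c_{X,S}(y)=\tau_H(\partial_yH),\qquad\text{where }H=\SC\big(G\setminus(X\setminus S),\ (X\cap S)\cup\{y\}\big).
\]
For $y\in X$ put $c_{X,S}(y)=0$. The proofs of the four claims below are in Section~\ref{sec:claims}.

\begin{claim}\label{clm:robust}
Given $Z\subseteq V$, one can sample with $\poly(n)$ arithmetic operations a set $X\supseteq Z$ with $|X|\le2|Z|$ such that $\E\,c_{X,S}(y)\le5$ for every $y$. Here $S$ is a $q$-set independent of $X$.
\end{claim}

\noindent\emph{The construction.} Start with $X_0=V$. At each level $i=0,\dots,h-1$, write $X=X_i$ and proceed as follows.
\begin{enumerate}
\item Draw independent $q$-sets $S_1,\dots,S_M$. Put
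\[
T_j=X\cap S_j,\qquad G_j=G\setminus(X\setminus S_j),\qquad H_j=\SC(G_j,T_j).
\]
\item For each $x\in X$, build a star $J_{x,i}$ centered at $x$. For each $j$ and each edge $xa$ of $H_j$, add an independent Poisson number of copies of $xa$. Their mean number is $k\,w_{H_j}(x,a)R_{H_j}(x,a)$, and each has weight $1/(kR_{H_j}(x,a))$. We call these copies \emph{wires of type $j$}. The expected sum of the wires of type $j$ in $J_{x,i}$ is $\partial_xH_j$.
\item Let $Z_{i+1}=\{x\in X:\sum_j\tau_{H_j}(\partial_xH_j)>8M\}$. Obtain $X_{i+1}$ from $Z_{i+1}$ by Claim~\ref{clm:robust}.
\end{enumerate}
By Property 2 of Lemma~\ref{lem:facts}, $|Z_{i+1}|\le|X_i|/4$. So $|X_{i+1}|\le|X_i|/2$, and $X_h$ is empty. For each vertex $x$, let $i(x)$ be the least $i$ with $x\notin Z_{i+1}$. Then $x\in X_{i(x)}$, and we define
\[
G^x=(G\setminus\{x\})+J_{x,i(x)} .
\]
Given all the sets, the expected number of wires in $J_{x,i(x)}$ is at most $8kM$. This proves part 1.

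\medskip\noindent\emph{The analysis.} We fix a level $i$ and bound the total contribution of all $x\in X_i$, whether or not $i(x)=i$. For a fixed set $Q\subseteq V$, put
\[
H_j^+=\SC\big(G_j,\ T_j\cup(Q\setminus X)\big),\qquad H_j^0=H_j^+[T_j],\qquad\Delta_j=\tau_{H_j^+}(H_j^+-H_j^0).
\]
In terms of walks, $H_j^0$ is the part of $H_j$ that does not pass through $Q$.

\begin{claim}\label{clm:delta}
We have $H_j^0\le H_j$, $\tau_{H_j}(H_j-H_j^0)\le\Delta_j$, and $\E\Delta_j\le6|Q|$.
\end{claim}

For part 2, let $Q$ be the set of neighbors of $y$ in $G$. If $y\notin T_j$, then $\partial_yH_j$ is empty. If $y\in T_j$, then all neighbors of $y$ in $G_j$ are terminals of $H_j^+$. By the walk formula, $y$ then has at most $d_G(y)$ edges in $H_j^0$, and each has leverage at most $1$ in $H_j$. Hence
\[
\E\,\tau_{H_j}(\partial_yH_j)\le d_G(y)+\E\Delta_j\le7d_G(y).
\]
Over all levels, the expected number of wires from other vertices to $y$ is therefore at most $7hkM\,d_G(y)$. This proves part 2.

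For part 3, let $Q=F\cup\{s,t\}$. For $x\in X$ put $G'=(G\setminus\{x\})+J_{x,i}$, and write
\[
C=C_{G\setminus F}(s,t),\qquad C_x=C_{G'\setminus F}(s,t),\qquad e_x=\err(G,G').
\]
Note that $e_x=0$ for $x\in F$.

\begin{claim}\label{clm:up}
$\E\sum_{x\in X:\,C_x>C}e_x=O(fkM)$.
\end{claim}

\begin{claim}\label{clm:down}
$\E\sum_{x\in X:\,C_x<C}e_x=O(fM)$.
\end{claim}

Summing over the $h$ levels proves part 3. Parts 2 and 3 both hold with $K=O(hfkM)=O(f^3\log^3n)$.
\end{proof}

\subsection{Proofs of Claims \ref{clm:robust}, \ref{clm:delta}, \ref{clm:up} and \ref{clm:down}}\label{sec:claims}

Below, the numbered properties are those of Lemma~\ref{lem:facts}.

\begin{proof}[Proof of Claim~\ref{clm:robust}]
Let $r=|Z|$, and let $p$ be any distribution on $V$. Draw $y_0,\dots,y_r$ independently from $p$. Put $X^*=Z\cup\{y_0,\dots,y_r\}$, and let $X^{(a)}$ be the same union without the sample $y_a$. Let $H^*=\SC(G\setminus(X^*\setminus S),X^*\cap S)$.

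If $y_a\notin X^{(a)}$ and $y_a\in S$, then $c_{X^{(a)},S}(y_a)=\tau_{H^*}(\partial_{y_a}H^*)$. The samples with $y_a\notin X^{(a)}$ are distinct vertices, so Property 2 gives
\[
\sum_{a=0}^r\one[y_a\in S]\cdot c_{X^{(a)},S}(y_a)\le2|X^*\cap S| .
\]
The value $c_{X^{(a)},S}(y_a)$ depends on $S$ only through $S\cap X^{(a)}$, and it vanishes when $y_a\in X^{(a)}$. Taking expectations and using symmetry,
\[
(r+1)\,q\;\E\,c_{X^{(0)},S}(y_0)\le2q(2r+1).
\]
So if $X$ is $Z$ together with $r$ samples from $p$, then $\E\langle p,c_{X,S}\rangle\le4$.

To obtain a bound for every $y$, run the exponential weights algorithm for $N=\lceil n^2\ln n\rceil$ rounds. In round $\nu$ it proposes a distribution $p_\nu$ that depends only on earlier rounds. We form $X^\nu$ from $p_\nu$ as above, draw a fresh $q$-set $S^\nu$, and return the gain vector $c^\nu=c_{X^\nu,S^\nu}\in[0,n]^V$. The regret bound \cite[Theorem 2.2]{CBL} says that, for every $y$,
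\[
\sum_\nu c^\nu(y)\le\sum_\nu\langle p_\nu,c^\nu\rangle+n\sqrt{N\ln n}.
\]
The right side has expectation at most $5N$. We output $X^\nu$ for a uniformly random $\nu$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:delta}]
The first assertion is Property 5 with $D=\emptyset$. The graphs $H_j$ and $H_j^+$ have the same resistances within $T_j$, and $H_j\preceq H_j^+$. So Property 2 gives
\[
\tau_{H_j}(H_j-H_j^0)=\rank(H_j)-\tau_{H_j}(H_j^0)\le\rank(H_j^+)-\tau_{H_j^+}(H_j^0)=\Delta_j .
\]

The edges of $H_j^+-H_j^0$ are of two kinds. Those inside $Q\setminus X$ have total leverage at most $|Q|$, by Properties 1 and 2 applied to the subgraph that they form. Each of the others joins some $y\in Q\setminus X$ to $T_j$. By Property 5, it weighs no more than it does in $\SC(G_j,T_j\cup\{y\})$, and its resistance is the same there. Thus
\[
\Delta_j\le|Q|+\sum_{y\in Q}c_{X,S_j}(y).
\]
Each term of the sum has expectation at most $5$. This follows from Claim~\ref{clm:robust} at levels $i\ge1$, and the terms vanish at level $0$.
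\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:up}]
Condition on $X$ and the sets $S_j$. Independently mark each wire $xa$ of type $j$ as \emph{safe} with probability $w_{H_j^0}(x,a)/w_{H_j}(x,a)$. By Claim~\ref{clm:delta}, the expected number of unsafe wires over all $x\in X$ is
\[
2k\sum_j\tau_{H_j}(H_j-H_j^0)\le2k\sum_j\Delta_j .
\]
We use the bound $e_x\le1$ whenever $J_{x,i}$ has an unsafe wire.

The safe wires of all the stars have expected sum $2\sum_jH_j^0$. Every vertex of $F$ is either isolated in $G_j$ or a terminal of $H_j^+$. So Properties 5 and 4 give
\[
H_j^0\setminus F\le\SC(G_j\setminus F,\ T_j\setminus F)\preceq G\setminus F .
\]
Let $\phi$ attain the minimum in \eqref{eq:variational} for $G\setminus F$. Let $\eta_x$ be the energy of $\phi$ on the safe wires of $J_{x,i}$ that avoid $F$. Then $\E\sum_x\eta_x\le2MC$.

If $J_{x,i}$ has no unsafe wire, then using $\phi$ in \eqref{eq:variational} shows that $C_x\le C+\eta_x$. When $C>0$, such an $x$ with $C_x>C$ has $e_x\le\eta_x/C$. When $C=0$, almost surely $\eta_x=0$, and so $C_x=0$. The expected total is at most $2k\sum_j\E\Delta_j+2M=O(fkM)$.
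\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:down}]
We may assume $C>0$. Call an index $j$ \emph{useful} if $S_j\cap F=\emptyset$. For a given pair of vertices outside $F$, the probability that $j$ is useful and $S_j$ contains the pair is at least $q^2(1-q)^f\ge1/(8f^2)$. So with probability at least $1-1/n$, every such pair $ab$ lies in $S_j$ for some useful index $j=j(a,b)$. The complementary event contributes at most $1$ to the expectation. From now on we condition on $X$ and on sets $S_j$ with this property.

\medskip\noindent\emph{Step 1: the wires cover all but a little leverage.} Put
\[
T=(X\setminus F)\cup\{s,t\},\qquad\Gamma=\SC(G\setminus F,T).
\]
For useful $j$, put $T_j^-=T_j\cup(\{s,t\}\setminus X)$ and $H_j^-=\SC(G_j\setminus F,T_j^-)$. Property 5 gives $H_j^0\le H_j^-$. Making the isolated vertices of $F\setminus X$ terminals does not change $H_j^-$, so Property 1 gives $H_j^-\preceq H_j^+$. Lemma~\ref{lem:perturb} now provides $H_j^1\le H_j^0$ with
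\[
\tau_{H_j^-}(H_j^--H_j^1)\le6\Delta_j,\qquad
R_{H_j^-}(a,b)\le4R_{H_j}(a,b)\ \text{ for every edge $ab$ of }H_j^1 .
\]

The graph $G_j\setminus F$ arises from $G\setminus F$ by deleting the vertices of $T\setminus T_j^-$. By Properties 5, 4 and 1, all distinct $a,b\in T_j^-$ therefore satisfy
\begin{equation}\label{eq:compare}
w_\Gamma(a,b)\le w_{H_j^-}(a,b)\qquad\text{and}\qquad R_\Gamma(a,b)\le R_{H_j^-}(a,b).
\end{equation}
Each pair $ab$ in $T$ lies in $T^-_{j}$ for $j=j(a,b)$. Define $\Gamma^1\le\Gamma$ by giving this pair the weight $\min\{w_\Gamma(a,b),w_{H^1_j}(a,b)\}$. Then \eqref{eq:compare} yields
\[
\tau_\Gamma(\Gamma-\Gamma^1)\le6\sum_j\Delta_j .
\]
Call $x$ \emph{exceptional} if $\tau_\Gamma(\partial_x(\Gamma-\Gamma^1))>1/4$. There are at most $48\sum_j\Delta_j$ exceptional vertices, and we use $e_x\le1$ for them.

\medskip\noindent\emph{Step 2: the other vertices are replaced up to a constant factor.} Let $x\in X\setminus F$ be non-exceptional, and put $\Sigma=\partial_x\Gamma$. We thin out $J_{x,i}$ as follows. For each edge $xa$ of $\Gamma^1$, keep each wire $xa$ of type $j=j(x,a)$ independently with probability $w_{\Gamma^1}(x,a)/w_{H_j}(x,a)$. This is at most $1$ because $H_j^1\le H_j$. Discard all other wires, and call the result $J$.

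The numbers of kept wires are independent Poisson variables, and $\E J=\partial_x\Gamma^1$. Each kept wire has weight
\[
\frac1{kR_{H_j}(x,a)}\le\frac4{kR_{H_j^-}(x,a)}\le\frac4{kR_\Gamma(x,a)} .
\]
Let $\Gamma'=\Gamma-\Sigma+J$. By Property 3,
\[
\E\Gamma'=\Gamma-\partial_x(\Gamma-\Gamma^1)\succeq\tfrac34\Gamma .
\]
Lemma~\ref{lem:chernoff} with $\rho=4/k$ shows that $\Gamma'\succeq\frac38\Gamma$ except with probability $1/n$. Over all $x$, these failures contribute at most $1$.

By Properties 4 and 5, the Schur complement of $G'\setminus F$ onto $T$ is at least $\Gamma'$, edge by edge. Hence $1/C_x\le R_{\Gamma'}(s,t)$.

\medskip\noindent\emph{Step 3: the loss is proportional to the energy at $x$.} Let $R=1/C$ and $u=\Gamma^\dagger(\one_s-\one_t)$. For any vector $\psi=u+v$,
\begin{align*}
2(\psi(s)-\psi(t))-\psi^\top\Gamma'\psi
&=R-v^\top\Gamma v+\psi^\top\Sigma\psi-\psi^\top J\psi\\
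&\le R+5u^\top\Sigma u+3u^\top Ju+v^\top\big(\tfrac54\Sigma-\tfrac34J-\Gamma\big)v .
\end{align*}
Here we used $2|u^\top Pv|\le4u^\top Pu+\frac14v^\top Pv$ for $P=\Sigma$ and for $P=J$. When $\Gamma'\succeq\frac38\Gamma$, the last term is at most zero, since
\[
\tfrac54\Sigma-\tfrac34J-\Gamma=\tfrac12\Sigma-\tfrac34\Gamma'-\tfrac14\Gamma\preceq\big(\tfrac12-\tfrac9{32}-\tfrac14\big)\Gamma\preceq0 .
\]
In that case \eqref{eq:variational} gives $1/C_x\le R+5u^\top\Sigma u+3u^\top Ju$. If also $C_x<C$, then
\[
e_x\le\frac{5u^\top\Sigma u+3u^\top Ju}{R}.
\]
Since $\E J\le\Sigma$, the right side has expectation at most $8u^\top(\partial_x\Gamma)u/R$. These bounds sum over $x$ to at most $16u^\top\Gamma u/R=16$.

Altogether the expectation is at most $1+48\sum_j\E\Delta_j+1+16=O(fM)$.
\end{proof}

\section{From Vertex Failures to Edge Failures}\label{sec:reduction}

Lemma~\ref{lem:one} holds for every weighted graph, and its output is again a weighted graph. So we can apply it repeatedly.

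\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Let $\delta=\epsilon/(40K)$, where we may assume $K\ge1$, and let $\beta=\lceil\delta n/f\rceil$. Order $V$ uniformly at random and cut the order into blocks of $\beta$ consecutive vertices, the last of which may be shorter. The blocks are the color classes. Their number is at most $\lceil f/\delta\rceil=O(f^4\log^3n/\epsilon)$.

To build $G_I$, start from $G$ and go through the vertices with colors in $I$, in order. At vertex $x$, replace the current graph $H$ by the graph $H^x$ of Lemma~\ref{lem:one}, using fresh randomness.

Fix a query and condition on the positions of the vertices of $F$. This determines $I$. Call a step \emph{random} if its vertex is outside $F$. Each block in $I$ contains a vertex of $F$, so there are at most $f(\beta-1)\le\delta n$ random steps. If there is any, then $f<\delta n$. Given the past, the vertex of a random step is then uniform among at least $n-2\delta n\ge n/2$ vertices.

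A step at a vertex of $F$ does not change $H\setminus F$. By part 3 of Lemma~\ref{lem:one}, a random step has expected error at most $2K/n$. The triangle inequality gives
\[
\E\,\err(G,G_I)\le2K\delta=\epsilon/20 .
\]
By Markov's inequality, the second assertion fails with probability at most $0.05$.

Now follow the degree of a vertex $y\in F$. If $y$ is never replaced, it starts with at most two neighbors. Otherwise its expected degree just after its own step is $O(f^2\log^2n)$. From then on, a step at another vertex of $F$ adds at most one neighbor. By part 2 of Lemma~\ref{lem:one}, a random step multiplies the expected degree by at most $1+2K/n$. Since $(1+2K/n)^{\delta n}\le2$, we get $\E\,d_{G_I}(y)=O(f^2\log^2n)$. Summing over $F$ and applying Markov's inequality, the first assertion fails with probability at most $0.05$ for a suitable constant.
\end{proof}

\section{Labels for Vertex Failures}\label{sec:labels}

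It remains to handle a few edge deletions. The following lemma is proved in Appendix~\ref{app:edges}.

\begin{lemma}\label{lem:edges}
Let $H$ be a multigraph with $n$ vertices, at most $n^2$ edges, and weights in $[1/\Lambda,\Lambda]$, where $\Lambda\ge n/\epsilon$. For every $r\ge1$ there are random labels of $O(r\epsilon^{-2}\log\Lambda)$ bits on its vertices and edges with the following property. Fix $s\ne t$ and a set $E'$ of at most $r$ edges such that $H-E'$ is connected. With probability at least $0.9$, the labels of $s$, $t$ and $E'$ yield a value in $(1\pm\epsilon)R_{H-E'}(s,t)$, in time $\poly(r,1/\epsilon,\log\Lambda)$. The labels are sampled with $\poly(n,1/\epsilon)$ arithmetic operations.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:labels}]
It suffices to achieve accuracy $1\pm O(\epsilon)$ for small $\epsilon$. Let $W$ be the largest weight, and put $\Lambda=(nW/\epsilon)^{10}$. The true answer to a query is either $\infty$ or in $[1/(nW),n]$. Apply Theorem~\ref{thm:reduction}, and let $r=O(f^3\log^2n)$ be the bound in its first assertion.

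We first bring the weights into range. From $G_I$ form $\bar G_I$ in three steps:
\begin{enumerate}
\item reduce every weight above $\Lambda$ to $\Lambda$;
\item delete the edges of weight below $1/\Lambda$;
\item add a path through all of $V$, made of new edges of weight $1/\Lambda$ that never fail.
\end{enumerate}
For a query, let $E'$ be the set of edges of $\bar G_I$ at $F$, excluding the path. Then $\bar G_I-E'$ is connected, and it arises from $G_I\setminus F$ by the same three steps.

A unit current carries at most one unit on each edge, so the first step raises the $s$-$t$ resistance by at most $n^2/\Lambda$. An optimal potential takes values in $[0,1]$, so each of the other steps changes the conductance by at most $n^2/\Lambda$. Suppose that the conclusions of Theorem~\ref{thm:reduction} hold. Then $R_{\bar G_I-E'}(s,t)$ is within $1\pm O(\epsilon)$ of the true answer if that is finite, and is at least $\Lambda/n^2$ otherwise.

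Apply Lemma~\ref{lem:edges} to $\bar G_I$ for every $I$ with $|I|\le f$. A vertex $v$ stores its color and whether it has more than two neighbors in $G$. For each $I$, in a slot of fixed length, it stores its own label in $\bar G_I$. If $d_{G_I}(v)\le r$, it also stores there the names and labels of its edges outside the path.

The decoder computes $I$ from the labels of $F$, collects the labels of $E'$, and applies Lemma~\ref{lem:edges}. It reports $\infty$ if the estimate exceeds $2n$. For a fixed query it is correct with probability at least $0.8$.

Repeat the whole construction $O(f\log n)$ times independently and return the median answer. A repetition with missing edge labels may answer arbitrarily. There are $n^{O(f)}$ queries, so by the Chernoff and union bounds all of them are answered correctly with probability at least $1-1/n$. The label length is
\[
O\big(f\log n\cdot(B+1)^f\cdot r^2\epsilon^{-2}\log\Lambda\big)=(f\log n/\epsilon)^{O(f)} .
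\]
The decoder reads one slot of each label per repetition, which gives the time bound.

For the last statement, first subdivide each edge of weight $w$ into two edges of weight $2w$. This preserves resistances between the original vertices, and the failure of an edge becomes the failure of its midpoint. A midpoint has two neighbors, so it contributes no color to $I$. Hence only the sets $I$ with $|I|\le f_0$ need to be stored.
\end{proof}

\appendix

\section{Labels for Edge Failures}\label{app:edges}

We prove Lemma~\ref{lem:edges}. We may assume that $H$ is connected and that $r\le n^2$.

Orient the $m$ edges and fix a root. Let $A\in\mathbb R^{m\times(n-1)}$ have the row $\sqrt{w_e}(\one_u-\one_v)^\top$ for each edge $e=uv$, with the root's coordinate omitted here and below. Put
\[
L=A^\top A,\qquad N=I-AL^{-1}A^\top,\qquad b=\one_s-\one_t,\qquad g=AL^{-1}b .
\]
Then $N$ is the orthogonal projection onto $\ker A^\top$, and $R:=R_H(s,t)=\|g\|^2$. Let $A'$, $y$ and $N'$ be the rows of $A$, the entries of $g$ and the principal submatrix of $N$ indexed by $E'$. The Woodbury identity gives
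\begin{equation}\label{eq:woodbury}
R_{H-E'}(s,t)=R+y^\top N'^{-1}y,\qquad N'^{-1}=I+A'(L-A'^\top A')^{-1}A'^\top .
\end{equation}
As $H-E'$ is connected, the second formula shows that $N'\succeq\Lambda^{-O(1)}I$.

We estimate $R$ and $N'$ by a random projection. The vector $y$ needs more care, because $N'^{-1}$ can magnify an error greatly. Let $T$ be a spanning tree drawn with probability proportional to $\prod_{e\in T}w_e=\det(A_T)^2$. Let $g_T$ be the unique vector supported on $T$ with $A^\top g_T=b$. It equals $\pm w_e^{-1/2}$ on the tree path from $s$ to $t$, and $0$ elsewhere.

\begin{claim}\label{clm:tree}
$\E g_T=g$ and $\E(g_T-g)(g_T-g)^\top\preceq R\cdot N$.
\end{claim}

\begin{proof}
An invertible change of coordinates in $\mathbb R^{n-1}$ leaves $g$, $g_T$, $R$, $N$ and the law of $T$ unchanged. So we may assume that $b$ is the first unit vector.

For $z\in\mathbb R^m$, let $\tilde A$ be $A$ with its first column replaced by $z$. By Cramer's rule, $\langle z,g_T\rangle=\det(\tilde A_T)/\det(A_T)$. The Cauchy--Binet formula then gives
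\[
\E\langle z,g_T\rangle=\frac{\det(A^\top\tilde A)}{\det L}=\langle z,g\rangle,
\qquad
\E\langle z,g_T\rangle^2\le\frac{\det(\tilde A^\top\tilde A)}{\det L}\le\|z\|^2(L^{-1})_{11}=R\|z\|^2 .
\]
The last inequality bounds a Gram determinant by $\|z\|^2$ times the Gram determinant of the other columns.

Finally, $g_T-g=Ng_T$. Applying the second bound to $Nz$ gives $\E\langle z,g_T-g\rangle^2\le R\,z^\top Nz$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:edges}]
Let $p=O(r/\epsilon^2)$ with a large enough constant. Sample $p$ independent trees as above, and number each in depth-first order from the root. A vertex stores its $p$ numbers. An edge stores its weight. For each tree containing it, it also stores its direction and the interval of numbers below it. These data determine $g_T(e)$ for each sampled tree $T$ and each $e\in E'$.

Let $\hat y$ be the average of the $p$ vectors $g_T$, restricted to $E'$. By Claim~\ref{clm:tree},
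\[
\E\,(\hat y-y)^\top N'^{-1}(\hat y-y)\le Rr/p .
\]
So with probability $0.95$ this quantity is at most $\epsilon^2R$. By the triangle inequality, $(R+\hat y^\top N'^{-1}\hat y)^{1/2}$ then differs from $(R+y^\top N'^{-1}y)^{1/2}$ by at most $\epsilon\sqrt R$.

Next let $\Xi\in\mathbb R^{p\times m}$ have independent uniform entries $\pm p^{-1/2}$. A vertex $v$ stores $\Xi AL^{-1}\one_v$, and an edge $e$ stores $\Xi N\one_e$. With probability $0.95$, such a matrix preserves all squared norms in a fixed subspace of dimension $r+1$ within $1\pm\epsilon$ (see \cite{CW}). We apply this to the span of $g$ and the vectors $N\one_e$ for $e\in E'$. Then $\hat R=\|\Xi g\|^2$ lies in $(1\pm\epsilon)R$, and the Gram matrix $\hat N$ of the vectors $\Xi N\one_e$ satisfies $(1-\epsilon)N'\preceq\hat N\preceq(1+\epsilon)N'$.

The decoder outputs $\hat R+\hat y^\top\hat N^{-1}\hat y$. By \eqref{eq:woodbury}, this is within $1\pm O(\epsilon)$ of $R_{H-E'}(s,t)$ with probability at least $0.9$.

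All stored numbers have absolute value at most $\Lambda^{O(1)}$, while $R\ge\Lambda^{-O(1)}$ and $N'\succeq\Lambda^{-O(1)}I$. So rounding the stored numbers to $O(\log\Lambda)$ bits changes the output by at most a further factor $1\pm\epsilon$. Rescaling $\epsilon$ completes the proof.
\end{proof}

\end{document}
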